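\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.05in]{geometry}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\def\cF{{\mathcal F}}
\def\cT{{\mathcal T}}
\def\cJ{{\mathcal J}}
\def\cE{{\mathcal E}}
\def\eps{\varepsilon}
\def\oX{\overline X}
\def\uY{\underline Y}
\def\esssup{\mathop{\rm esssup}}

\title{The Nonzero-sum Dynkin Game Problem beyond Right Continuous Payoffs
and Application in Game Options}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\it
We consider nonzero-sum Dynkin games in continuous time, with finite horizon
and $N\ge2$ players, whose payoffs are optional processes of class [D] and in
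which nobody gains by joining the stop of another player. Suppose that, at each
date, stopping alone pays least, and that this payoff is upper semicontinuous.
We prove that a Nash equilibrium in stopping times exists if a preemption
graph, defined by the right upper and lower limits of the payoffs, has no cycle
at stopping times where no joint stop is an equilibrium. In the two-player game
of Hamad\`ene and Zhang, this holds if the first player's payoff for being
stopped by the other is right lower semicontinuous; that of the second player
needs no path regularity. A weaker graph condition gives $\eps$-equilibria
without the order and semicontinuity assumptions on the payoff for stopping
alone. Every graph excluded by either condition occurs in a counterexample. We
apply the results to game options with irregular payoffs.
\end{abstract}

\noindent{\bf AMS Classification subjects}: 91A15; 91A55; 91A10; 60G40; 60G07.

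\medskip
\noindent{\bf Keywords}: Nonzero-sum game; Dynkin game; Optional process;
Stopping time; Upper semicontinuity; Game contingent claim.

\section{Introduction}

In a Dynkin game \cite{dynkin} several agents observe the same random system,
and each of them may end it at a stopping time of his choice. With two agents,
player $i$ receives $X^i$ if he ends the game and $Y^i$ if his opponent does.
When ties are attributed to player 1, the expected payoffs are
\begin{equation}\label{two}
\begin{aligned}
J_1(\tau_1,\tau_2)&=E\big[X^1_{\tau_1}1_{\{\tau_1\le\tau_2\}}
 +Y^1_{\tau_2}1_{\{\tau_2<\tau_1\}}\big],\\
J_2(\tau_1,\tau_2)&=E\big[X^2_{\tau_2}1_{\{\tau_2<\tau_1\}}
 +Y^2_{\tau_1}1_{\{\tau_1\le\tau_2\}}\big].
\end{aligned}
\end{equation}
The question is whether there is a Nash equilibrium point (NEP), that is, a
choice of stopping times from which no player wishes to depart alone.

Hamad\`ene and Zhang \cite{HZ} obtained an NEP for (\ref{two}) when the four
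processes are of class [D] and right continuous with left limits (RCLL),
$X^i\le Y^i$, the $X^i$ jump only upwards, and $X^1<Y^1$ implies $X^2<Y^2$.
Hamad\`ene and Hassani \cite{HH} treated $N$ players, with $X^i$ RCLL without
negative predictable jumps, $Y^i$ right continuous, and a similar compatibility
condition. Laraki and Solan \cite{LS} dispensed with all order conditions for
two players with right continuous payoffs. They obtain $\eps$-equilibria in
randomized stopping times, and in ordinary ones when the payoff for a tie lies
between the other two. For three players this fails \cite{LSV}. The
construction of \cite{HZ} has also been adapted to utility-based hedging
\cite{KK}, to nonlinear evaluations with Bermudan strategies \cite{GQY}, and to
discrete time games whose payoffs depend on the set of stoppers \cite{HHM}.

Right continuity is not essential for one agent: upper semicontinuity of the
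reward is enough for an optimal stopping time to exist \cite{ElK,KQ}. Zero-sum
games have also been solved for semicontinuous payoffs \cite{KQR,GIOQ,KR}. We
know of no corresponding result for nonzero-sum games. Yet irregular payoffs
are common. The digital payoff $1_{\{S_t\ge K\}}$ of a Black--Scholes price $S$
has no right limit at the time $S$ first hits $K$.

The purpose of this work is to construct equilibria for such payoffs. For the
game (\ref{two}), with optional processes $X^i\le Y^i$ of class [D], our main
theorem has the following consequence:
\begin{quote}\it
If $X^1$ and $X^2$ are upper semicontinuous and $Y^1$ is right lower
semicontinuous, then there is an NEP, whatever the paths of $Y^2$.
\end{quote}
No process is required to have one-sided limits, and no compatibility condition
is needed. The assumption on $Y^1$ cannot simply be deleted
(Remark \ref{example}).

The general statement, Theorem \ref{exact}, concerns $N$ players with upper
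semicontinuous $X^i$ and ordered payoffs which may depend on the set of
stoppers. It contains the existence theorems of \cite{HZ} and \cite{HH}. At
each date we draw an arrow from $i$ to $j$ if player $i$ may want to stop just
after that date, but before player $j$. An NEP exists if, at every stopping
time, these arrows form no cycle or some joint stop is an equilibrium. Theorem
\ref{approx} gives $\eps$-equilibria under a weaker condition on the arrows,
the only order assumption being that nobody gains by joining the stop of
another player. It applies, for instance, when all but one of the $X^i$ are
right upper semicontinuous. The two conditions are not necessary for an
individual game, but neither class of admissible graphs can be enlarged
(Proposition \ref{sharp}). For (\ref{two}) with ordered payoffs we also
characterize the pairs $(X^i,Y^i)$ for which $\eps$-equilibria exist against
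every opponent and from every starting time (Theorem \ref{converse}).

We borrow from \cite{HZ,HH} the idea of letting the players overtake one
another by best replies, the overtaken stopping times being kept as threats.
There, right continuity is used to show that the limit of the scheme is an NEP.
This step is not available here, since the payoffs of the players who wait need
not converge. We show instead that the scheme can be restarted from its limit,
and we continue it along the countable ordinals. The key point is that two
players cannot reach the limit together unless the arrows form a cycle. For
$\eps$-equilibria we follow Laraki and Solan \cite{LS}, who build on \cite{LM},
in ending the game near the first time at which some player can be deterred
from continuing. What is new there is the analysis of the irregular payoffs
just after that time.

Section 2 contains the assumptions, the main results and some preliminary
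lemmas. The NEP is constructed in Section 3 and the $\eps$-equilibria in
Section 4. Section 5 deals with the sharpness of the conditions, and Section 6
with game contingent claims.

\section{Formulation of the problem}

We fix a horizon $T\in(0,\infty)$ and a probability space $(\Omega,\cF,P)$ with
a complete right continuous filtration $(\cF_t)_{0\le t\le T}$. We write
$\cT_\theta$ for the set of stopping times with values in $[\theta,T]$, and
$E_\theta$ for $E[\,\cdot\,|\cF_\theta]$. An optional process $Z$ is of class
[D] if $\{Z_\tau:\tau\in\cT_0\}$ is uniformly integrable; no property of the
paths is implied. We put
$$
\overline Z_t=\limsup_{s\downarrow t,\ s>t}Z_s,\qquad
\underline Z_t=\liminf_{s\downarrow t,\ s>t}Z_s\qquad(t<T),
$$
and $\overline Z_T=\underline Z_T=Z_T$. We call $Z$ {\it right upper} (resp.\
{\it lower}) {\it semicontinuous} if $\overline Z_\theta\le Z_\theta$ (resp.\
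$\underline Z_\theta\ge Z_\theta$) a.s.\ for every $\theta\in\cT_0$.

The set of players is $\cJ=\{1,\dots,N\}$, $N\ge2$. If the game is ended at
time $t$ by the nonempty set $I\subset\cJ$, player $i$ receives $R^{i,I}_t$.
For a {\it profile} $\tau=(\tau_1,\dots,\tau_N)\in\cT_0^N$ let
$$
m(\tau)=\min_k\tau_k,\quad I(\tau)=\{k:\tau_k=m(\tau)\},\quad
G_i(\tau)=R^{i,I(\tau)}_{m(\tau)},\quad J_i(\tau)=E[G_i(\tau)].
$$
The profile obtained by replacing $\tau_i$ with $\nu$ is denoted by
$(\nu,\tau_{-i})$. We abbreviate
$$
X^i=R^{i,\{i\}},\qquad Y^{ij}=R^{i,\{j\}}\quad(j\ne i).
$$
The game follows the {\it priority rule} if $R^{i,I}=R^{i,\{\min I\}}$ for all
$i$ and $I$. For $N=2$ this is (\ref{two}), with $Y^1=Y^{12}$ and $Y^2=Y^{21}$.

\begin{defn}
Let $\eta\in\cT_0$ and $\eps\ge0$. A profile $\tau\in\cT_\eta^N$ is an
$\eps$-NEP of the game started at $\eta$ if
$J_i(\nu,\tau_{-i})\le J_i(\tau)+\eps$ for all $i\in\cJ$ and $\nu\in\cT_\eta$.
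An NEP is a $0$-NEP.
\end{defn}

Assumptions {\bf H1} and {\bf H2} below are used for both existence theorems,
{\bf H3} and {\bf H4} only for the first.

\medskip
\noindent{\bf H1.} Each $R^{i,I}$ is optional and of class [D].

\noindent{\bf H2.} $R^{i,\{i,j\}}\le Y^{ij}$ for all $i\ne j$.

\noindent{\bf H3.} $X^i\le R^{i,I}$ for all $i$ and $I$.

\noindent{\bf H4.} Each $X^i$ is right upper semicontinuous, and
$\limsup_nE[X^i_{\theta_n}]\le E[X^i_\theta]$ whenever
$\theta_n\uparrow\theta$ in $\cT_0$.

\medskip
For (\ref{two}), {\bf H2} means $X^1\le Y^1$, and {\bf H3} adds $X^2\le Y^2$.
Assumption {\bf H4} is the usual one in optimal stopping. Under {\bf H1} it
holds if the paths of $X^i$ are upper semicontinuous, and also if $X^i$ is RCLL
without negative predictable jumps.

Let $\Sigma$ be the optional set of dates at which a joint stop is an
equilibrium: $t\in\Sigma$ if there is a set $I$ with $|I|\ge2$ such that
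\begin{equation}\label{joint}
R^{i,I}_t\ge R^{i,I\setminus\{i\}}_t\ \ (i\in I),\qquad
R^{i,I}_t\ge R^{i,I\cup\{i\}}_t\ \ (i\notin I).
\end{equation}
For (\ref{two}) we have $\Sigma=\{X^1\ge Y^1\}$.

\begin{defn}
For $t<T$, the {\it preemption graph} $\Gamma_t$ and the {\it strict preemption
graph} $\Gamma^s_t$ are the random directed graphs on $\cJ$ defined, for
$i\ne j$, by
$$
i\to j\text{ in }\Gamma_t\iff\oX^i_t\ge X^i_t\vee\uY^{ij}_t,\qquad
i\to j\text{ in }\Gamma^s_t\iff\oX^i_t>X^i_t\vee\uY^{ij}_t .
$$
A directed graph is {\it blocked} if it has at least one arrow and every vertex
which emits an arrow also receives one. Cycles are always directed.
\end{defn}

Following arrows backwards, one sees that a blocked graph contains a cycle. So
the first of the next two conditions implies the second.

\medskip
\noindent{\bf C.} For every $\theta\in\cT_0$, a.s.\ on
$\{\theta<T,\ \theta\notin\Sigma\}$, the graph $\Gamma_\theta$ has no cycle.

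\noindent{\bf C$'$.} For every $\theta\in\cT_0$, a.s.\ on
$\{\theta<T,\ \theta\notin\Sigma\}$, the graph $\Gamma^s_\theta$ is not blocked.

\medskip
We can now state the main results.

\begin{thm}\label{exact}
Under {\bf H1}--{\bf H4} and {\bf C}, the game started at any $\eta\in\cT_0$
has an NEP.
\end{thm}

\begin{thm}\label{approx}
Under {\bf H1}, {\bf H2} and {\bf C$'$}, the game started at any $\eta\in\cT_0$
has an $\eps$-NEP for every $\eps>0$.
\end{thm}

A player with right upper semicontinuous $X^i$ emits no arrow in
$\Gamma^s_\theta$. Hence {\bf C$'$} holds as soon as $N-1$ of the $X^i$ are
right upper semicontinuous. Here are three cases in which {\bf C} holds.

\begin{cor}\label{cases}
Under {\bf H1}--{\bf H4}, an NEP exists in each of the following cases.

(i) The game follows the priority rule, and $Y^{ij}$ is right lower
semicontinuous for $i<j$.

(ii) $R^{i,I}=Y^i$ for $i\notin I$ and $R^{i,I}=Q^i$ for $i\in I$, $|I|\ge2$,
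where $X^i\le Q^i\le Y^i$ and each $Y^i$ is right lower semicontinuous.

(iii) There is $\delta>0$ such that, for all players $i$ except possibly one,
$X^i$ is right continuous and $Y^{ij}\ge X^i+\delta$ on $[0,T)$ for all
$j\ne i$.
\end{cor}

\begin{proof}
In case (i), a cycle of $\Gamma_\theta$ contains an arrow $i\to j$ with $i<j$.
Then $Y^{ij}_\theta\le\uY^{ij}_\theta\le\oX^i_\theta\le X^i_\theta$. This and
{\bf H3} show that $I=\{i,j\}$ satisfies (\ref{joint}) at $\theta$. In case
(ii), the same inequalities give $X^i_\theta=Q^i_\theta=Y^i_\theta$ for each
vertex of a cycle, and any two such vertices form a set satisfying
(\ref{joint}). In case (iii) at most one player emits arrows.
\end{proof}

Case (i) contains \cite[Theorem 2.2]{HZ}. Case (ii) contains the theorem of
\cite{HH}; there $Q^i$ is only progressive, but it may be replaced by its
optional projection. In case (iii) no $Y^{ij}$ has any path regularity.

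We shall use the following known facts.

\begin{lem}\label{known}
Let $Z$ be optional and of class [D].

(i) There is a uniformly integrable RCLL martingale $M$ with $|Z|\le M$.

(ii) The processes $\overline Z$ and $\underline Z$ are progressive.

(iii) If $\limsup_nE[Z_{\theta_n}]\le E[Z_\theta]$ for every monotone sequence
$\theta_n\to\theta$ in $\cT_0$, then $\sup_{\nu\in\cT_\eta}E[Z_\nu]$ is
attained for every $\eta\in\cT_0$.
\end{lem}

For (i), take the martingale in the Mertens decomposition of the Snell envelope
of $|Z|$ \cite[Appendix I]{DM}. For (ii) see \cite[IV.90]{DM}. Assertion (iii)
is the existence theorem of \cite[Section 2]{KQ} applied to $Z+M\ge0$; see also
\cite{ElK}. (In \cite{KQ}, $\cF_0$ is trivial. One reduces to that case by
adding an initial time interval with trivial $\sigma$-fields and zero reward.)

By (i), the variables $G_i(\tau)$, $\oX^i_\theta$ and $\uY^{ij}_\theta$ form a
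uniformly integrable family as $\tau$ and $\theta$ vary. We shall also paste
stopping times: if $(A_k)$ is a countable $\cF_\theta$-measurable partition and
$\nu_k\in\cT_\theta$, then $\sum_k\nu_k1_{A_k}\in\cT_\theta$. In particular,
the essential suprema below are taken over upward directed families, so they
commute with expectations.

\begin{lem}\label{section}
Let $Z$ be optional of class [D] and $\theta\in\cT_0$. There are
$s_n\in\cT_\theta$ such that, a.s.\ on $\{\theta<T\}$, we have $\theta<s_n<T$,
$s_n\to\theta$ and $Z_{s_n}\to\overline Z_\theta$. The same is true with
$\underline Z_\theta$ in place of $\overline Z_\theta$.
\end{lem}

\begin{proof}
Let $\kappa_n=\theta+(T-\theta)/(n+1)$, $n\ge1$. The set
$\{(t,\omega):\theta<t\le\kappa_n,\ |Z_t-\overline Z_\theta|\le1/n\}$ is
optional, and its projection on $\Omega$ is a.s.\ $\{\theta<T\}$. The optional
section theorem \cite[IV.84]{DM} gives a stopping time $s'_n$ which lies in
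this set when it is finite, and satisfies $P(\theta<T,\ s'_n=\infty)\le2^{-n}$.
By the Borel--Cantelli lemma, $s_n=s'_n\wedge\kappa_n$ is as required. For the
last assertion consider $-Z$.
\end{proof}

\begin{lem}\label{threat}
Assume {\bf H1} and {\bf H2}. Let $\theta\in\cT_0$, $i\ne j$ and
$c=\oX^i_\theta\vee\uY^{ij}_\theta$. There are profiles
$\sigma^n\in\cT_\theta^N$ with $m(\sigma^n)>\theta$ on $\{\theta<T\}$ and
$$
\lim_{n\to\infty}\ \sup_{\nu\in\cT_\theta}
E\big[(G_i(\nu,\sigma^n_{-i})-c)^+1_{\{\nu>\theta\}}\big]=0 .
$$
\end{lem}

\begin{proof}
Take $s_n$ from Lemma \ref{section} with $Y^{ij}_{s_n}\to\uY^{ij}_\theta$. Put
$\sigma^n_j=s_n$ and $\sigma^n_k=T$ for $k\ne j$. Let $(\nu_n)$ be any sequence
in $\cT_\theta$. On $\{\nu_n>\theta\}$, the payoff $G_i(\nu_n,\sigma^n_{-i})$
equals $X^i_{\nu_n}$ if $\nu_n<s_n$, and is at most $Y^{ij}_{s_n}$ otherwise,
by {\bf H2}. Thus $(G_i(\nu_n,\sigma^n_{-i})-c)^+1_{\{\nu_n>\theta\}}$ tends to
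$0$ a.s., and in $L^1$ by uniform integrability.
\end{proof}

\section{Construction of a Nash Equilibrium Point}

In this section {\bf H1}--{\bf H4} and {\bf C} are in force and $\eta$ is
fixed. Adding one uniformly integrable RCLL martingale to all the $R^{i,I}$
shifts each $J_i$ by a constant, and affects neither the assumptions nor the
graphs. By Lemma \ref{known} (i) we may therefore assume that $R^{i,I}\ge0$.

Let $\tau\in\cT_\eta^N$ and $\rho=m(\tau)$. We say that $\tau$ is {\it stable
on} $A\in\cF_\rho$ if
\begin{equation}\label{stable}
E_\rho[G_i(\nu,\tau_{-i})]\le G_i(\tau)\quad\text{a.s.\ on }A,
\qquad i\in\cJ,\ \nu\in\cT_\rho,
\end{equation}
and {\it stable} if this holds with $A=\Omega$. Two remarks will be used
repeatedly.

\medskip
(S1) On $\{I(\tau)=\{j\}\}$, inequality (\ref{stable}) holds for every
$i\ne j$, by {\bf H2}.

(S2) If $\tau$ coincides on $A\in\cF_\rho$ with a stable profile $\tau'$, then
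$\tau$ is stable on $A$. To see this, apply (\ref{stable}) to $\tau'$ and
$\nu\vee m(\tau')$, and note that $E_\rho$ and $E_{m(\tau')}$ agree on
$\{\rho=m(\tau')\}$.

\medskip
The construction starts at the first cycle of a graph larger than $\Gamma_t$.
Let $\Gamma^0_t$ have an arrow $i\to j$ when $\oX^i_t\ge\uY^{ij}_t$, and put
$$
\rho_0=\inf\{t\in[\eta,T):\Gamma^0_t\text{ has a cycle}\}\wedge T .
$$
This is a stopping time, by Lemma \ref{known} (ii) and the d\'ebut theorem.

\begin{lem}\label{start}
There is a stable profile $\tau^0$ with $m(\tau^0)=\rho_0$.
\end{lem}

\begin{proof}
Write $\theta=\rho_0$. If $t_n\downarrow t$, then
$\limsup_n\oX^i_{t_n}\le\oX^i_t$ and $\liminf_n\uY^{ij}_{t_n}\ge\uY^{ij}_t$.
So an arrow common to all the $\Gamma^0_{t_n}$ belongs to $\Gamma^0_t$. As
there are finitely many possible cycles, $\Gamma^0_\theta$ has a cycle on
$\{\theta<T\}$. By {\bf C}, a.s.\ on this event either $\theta\in\Sigma$, or
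some arrow $i\to j$ of $\Gamma^0_\theta$ is missing from $\Gamma_\theta$, that
is,
\begin{equation}\label{spike}
X^i_\theta>\oX^i_\theta\ge\uY^{ij}_\theta .
\end{equation}
Split $\{\theta<T\}$ into finitely many events of $\cF_\theta$, on each of
which a fixed set $I$ satisfies (\ref{joint}) at $\theta$, or a fixed pair
$(i,j)$ satisfies (\ref{spike}). We define $\tau^0$ on each event separately.

On $\{\theta=T\}$ all players choose $T$. On an event of the first kind, the
members of $I$ choose $\theta$ and the others choose $T$; stability is then
(\ref{joint}). On an event $A$ of the second kind, take $c$ and $\sigma^n$ from
Lemma \ref{threat} and set
$$
b_n=\esssup_{\nu\in\cT_\theta}
E_\theta\big[(G_i(\nu,\sigma^n_{-i})-c)^+1_{\{\nu>\theta\}}\big].
$$
Then $E[b_n]\to0$, so $\liminf_nb_n=0$ a.s. Since $c<X^i_\theta$ on $A$, the
$\cF_\theta$-measurable index $n^*=\min\{n:c+b_n\le X^i_\theta\}$ is a.s.\
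finite on $A$. On $A$ put $\tau^0=(\theta,\sigma^{n^*}_{-i})$, so that
$I(\tau^0)=\{i\}$. For player $i$, (\ref{stable}) is an equality on
$\{\nu=\theta\}$, and follows from the choice of $n^*$ on $\{\nu>\theta\}$. For
the other players we use (S1).
\end{proof}

The next lemma is the overtaking step of \cite{HZ}.

\begin{lem}\label{move}
Let $\tau$ be stable and $\rho=m(\tau)$. If $\tau$ is not an NEP, there are a
player $i$ and $\mu\in\cT_\eta$, with $\mu\le\rho$ and $P(\mu<\rho)>0$, such
that the profile
$$
\tau'=(\mu,\tau_{-i})\ \text{ on }\{\mu<\rho\},\qquad
\tau'=\tau\ \text{ on }\{\mu=\rho\}
$$
is stable.
\end{lem}

\begin{proof}
Let $i$ be a player with a profitable deviation, and put
$$
Z_t=X^i_t1_{\{t<\rho\}}+G_i(\tau)1_{\{t\ge\rho\}}
   =X^i_{t\wedge\rho}+\big(G_i(\tau)-X^i_\rho\big)1_{\{t\ge\rho\}} .
$$
Applying (\ref{stable}) to $\nu\vee\rho$ on $\{\nu\ge\rho\}$, we get
\begin{equation}\label{dominate}
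E_\rho[G_i(\nu,\tau_{-i})]\le Z_\nu,\qquad\nu\in\cT_\eta .
\end{equation}
Hence $\sup_{\nu\in\cT_\eta}E[Z_\nu]>J_i(\tau)=E[Z_\rho]$.

The process $Z$ satisfies the hypothesis of Lemma \ref{known} (iii). For
decreasing sequences this follows from the first expression of $Z$, the right
upper semicontinuity of $X^i$ and uniform integrability. For increasing
sequences it follows from the second expression and {\bf H4}, because
$G_i(\tau)\ge X^i_\rho$ by {\bf H3}. Let $\mu\in\cT_\eta$ be optimal for $Z$.
As $Z$ is constant from $\rho$ on, we may take $\mu\le\rho$, and then
$P(\mu<\rho)>0$.

Optimality and pasting give $E_\mu[Z_\nu]\le Z_\mu$ for all $\nu\in\cT_\mu$.
Together with (\ref{dominate}), this yields
$$
E_\mu[G_i(\nu,\tau_{-i})]\le X^i_\mu=G_i(\tau')\quad\text{on }\{\mu<\rho\}.
$$
Now $\tau'\in\cT_\mu^N$ and $m(\tau')=\mu$. By the last inequality and (S1),
$\tau'$ is stable on $\{\mu<\rho\}$. By (S2) it is stable on $\{\mu=\rho\}$.
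\end{proof}

We shall iterate this step transfinitely. Let $\lambda\ge1$ be a countable
ordinal. A {\it descent} of length $\lambda$ is a family
$(\tau^\alpha)_{\alpha<\lambda}$ of stable profiles, beginning with the profile
$\tau^0$ of Lemma \ref{start}, which a.s.\ has the following properties, where
$\rho_\alpha=m(\tau^\alpha)$.

\medskip
(D1) If $\beta<\alpha$ and $k\in\cJ$, then $\tau^\alpha_k=\tau^\beta_k$ or
$\tau^\alpha_k<\rho_\beta$.

(D2) If $\tau^\alpha_k<\rho_0$, there is $\gamma\le\alpha$, depending on
$\omega$, with $\tau^\gamma_k=\tau^\alpha_k$ and $I(\tau^\gamma)=\{k\}$.

\medskip\noindent
By (D1), each $\tau^\alpha_k$ is nonincreasing in $\alpha$, and
$\tau^\alpha=\tau^\beta$ on $\{\rho_\alpha=\rho_\beta\}$. Combining the latter
fact with (D2) we obtain:

\medskip
(D3) The coordinates of $\tau^\alpha$ which are smaller than $\rho_0$ are
pairwise distinct.

\medskip
For the next two lemmas, fix a descent whose length $\lambda$ is a countable
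limit ordinal. Since only countably many indices occur, null sets can be
discarded for all of them at once. Define
$$
\tau^\lambda_k=\inf_{\alpha<\lambda}\tau^\alpha_k,\qquad
\theta=m(\tau^\lambda)=\inf_{\alpha<\lambda}\rho_\alpha,\qquad
\Lambda=I(\tau^\lambda),\qquad
\Delta=\bigcap_{\alpha<\lambda}\{\rho_\alpha>\theta\}.
$$
The $\tau^\lambda_k$ are stopping times, and $\Lambda$ and $\Delta$ are
$\cF_\theta$-measurable. On $\Delta$ we have $\eta\le\theta<\rho_0$. Moreover:

\medskip
(L1) If $\omega\notin\Delta$ or $k\notin\Lambda$, then
$\tau^\alpha_k=\tau^\lambda_k$ for all large $\alpha<\lambda$.

(L2) If $\omega\in\Delta$ and $k\in\Lambda$, then $I(\tau^\gamma)=\{k\}$ for
arbitrarily large $\gamma<\lambda$.

\medskip\noindent
Indeed, in the situation of (L1) there is $\beta<\lambda$ with
$\rho_\beta\le\tau^\lambda_k$, and (D1) forces $\tau^\alpha_k=\tau^\beta_k$ for
all $\alpha>\beta$. In the situation of (L2), for any $\beta<\lambda$ there is
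$\alpha<\lambda$ with $\tau^\alpha_k<\rho_\beta\le\rho_0$. The index $\gamma$
given by (D2) satisfies $\rho_\gamma<\rho_\beta$, so $\gamma>\beta$.

The following lemma is the heart of the proof.

\begin{lem}\label{single}
Almost surely on $\Delta$, the set $\Lambda$ has exactly one element.
\end{lem}

\begin{proof}
Fix $j\in\cJ$ and let
$B_j=\Delta\cap\{j\in\Lambda,\ |\Lambda|\ge2\}\in\cF_\theta$. Put
$$
g_\beta=\inf_{\beta\le\alpha<\lambda}G_j(T,\tau^\alpha_{-j}),\qquad
g=\sup_{\beta<\lambda}g_\beta .
$$
The $g_\beta$ are nonnegative, integrable and nondecreasing in $\beta$. Let
$M^\beta$ be the RCLL martingale $E[g_\beta|\cF_t]$. For
$\beta\le\alpha<\lambda$, stability of $\tau^\alpha$ with $\nu=T$ gives
$$
X^j_{\rho_\alpha}\ge E_{\rho_\alpha}[G_j(T,\tau^\alpha_{-j})]
\ge M^\beta_{\rho_\alpha}\quad\text{a.s.\ on }\{I(\tau^\alpha)=\{j\}\}.
$$
By (L2), for almost every $\omega\in B_j$ this inequality holds along a
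sequence of indices $\alpha$ for which $\rho_\alpha>\theta$ and
$\rho_\alpha\downarrow\theta$. Since $M^\beta$ is right continuous,
$\oX^j_\theta\ge M^\beta_\theta=E_\theta[g_\beta]$ on $B_j$. By monotone
convergence,
\begin{equation}\label{hunt}
\oX^j_\theta\ge E_\theta[g]\quad\text{a.s.\ on }B_j .
\end{equation}
(This is the argument of Hunt's lemma on conditional expectations.)

On $B_j$, the times $u_\alpha=\min_{k\ne j}\tau^\alpha_k$ are larger than
$\theta$, and they decrease to $\theta$ because $|\Lambda|\ge2$. For large
$\alpha$ we thus have $u_\alpha<\rho_0\le T$, and $u_\alpha<\tau^\lambda_k$ for
all $k\notin\Lambda$. By (D3), the minimum $u_\alpha$ is then attained by a
single player $k$. He belongs to $\Lambda\setminus\{j\}$, and
$G_j(T,\tau^\alpha_{-j})=Y^{jk}_{u_\alpha}$. Therefore
$g\ge\min_{k\in\Lambda\setminus\{j\}}\uY^{jk}_\theta$ on $B_j$. This lower
bound is $\cF_\theta$-measurable, so (\ref{hunt}) gives
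$$
\oX^j_\theta\ge\min_{k\in\Lambda\setminus\{j\}}\uY^{jk}_\theta
\quad\text{a.s.\ on }B_j .
$$

Consequently, a.s.\ on $\Delta\cap\{|\Lambda|\ge2\}$, every vertex of $\Lambda$
sends an arrow of $\Gamma^0_\theta$ to another vertex of $\Lambda$, and so
$\Gamma^0_\theta$ has a cycle. But $\eta\le\theta<\rho_0$ on $\Delta$. By the
definition of $\rho_0$, the event $\Delta\cap\{|\Lambda|\ge2\}$ is null.
\end{proof}

\begin{lem}\label{limit}
The profile $\tau^\lambda$ is stable, and $(\tau^\alpha)_{\alpha\le\lambda}$ is
a descent.
\end{lem}

\begin{proof}
The complement of $\Delta$ is the countable union of the events
$\{\rho_\beta=\theta\}\in\cF_\theta$, and $\tau^\lambda=\tau^\beta$ on
$\{\rho_\beta=\theta\}$. By (S2), $\tau^\lambda$ is stable outside $\Delta$.

By Lemma \ref{single} and (S1), it remains to prove (\ref{stable}) for player
$j$ on $\Delta\cap\{\Lambda=\{j\}\}$. Let $\nu\in\cT_\theta$. There is nothing
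to prove where $\nu=\theta$, so let $A\in\cF_\theta$ be contained in
$\Delta\cap\{\Lambda=\{j\},\ \nu>\theta\}$. Choose an increasing sequence
$\alpha_n$ with supremum $\lambda$, and put
$A_n=A\cap\{I(\tau^{\alpha_n})=\{j\}\}\in\cF_{\rho_{\alpha_n}}$. Since
$\tau^{\alpha_n}$ is stable,
$$
E\big[1_{A_n}G_j(\nu\vee\rho_{\alpha_n},\tau^{\alpha_n}_{-j})\big]
\le E\big[1_{A_n}X^j_{\rho_{\alpha_n}}\big].
$$
For almost every $\omega\in A$ and all large $n$, we have
$\tau^{\alpha_n}_{-j}=\tau^\lambda_{-j}$ by (L1), $\omega\in A_n$, and
$\rho_{\alpha_n}<\nu$. The integrand on the left is thus eventually constant,
so no regularity of the payoffs is needed to pass to the limit in it. By
uniform integrability and {\bf H4},
$$
E\big[1_AG_j(\nu,\tau^\lambda_{-j})\big]\le E\big[1_A\oX^j_\theta\big]
\le E\big[1_AX^j_\theta\big]=E\big[1_AG_j(\tau^\lambda)\big].
$$
Hence $\tau^\lambda$ is stable.

Property (D1) passes to the infimum. As for (D2), in the situation of (L1) it
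is inherited from an earlier index. Otherwise $I(\tau^\lambda)=\{k\}$ by Lemma
\ref{single}, and we take $\gamma=\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{exact}]
Suppose that there is no NEP. We define $\tau^\alpha$ for every countable
ordinal $\alpha$ by recursion. The profile $\tau^0$ is given by Lemma
\ref{start}. We obtain $\tau^{\alpha+1}$ from $\tau^\alpha$ by Lemma
\ref{move}. This preserves (D1) and (D2), since only one coordinate changes,
and where it changes it becomes smaller than $\rho_\alpha$. At limit ordinals
we use Lemma \ref{limit}.

The numbers $E[\rho_\alpha]$ are nonincreasing, and
$E[\rho_{\alpha+1}]<E[\rho_\alpha]$ for every $\alpha$. So the intervals
$(E[\rho_{\alpha+1}],E[\rho_\alpha])$ form an uncountable family of disjoint
nonempty open subsets of the real line, which is impossible.
\end{proof}

\section{Construction of approximate equilibria}

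We now assume only {\bf H1}, {\bf H2} and {\bf C$'$}, and fix $\eta$ and
$\eps>0$. A game which ends at $T$ is ended by all the players, so we may
assume that $R^{i,I}_T=R^{i,\cJ}_T$ for every $I$.

Let $\cE_i$ be the set of $\rho\in\cT_\eta$ for which there is a profile
$\sigma\in\cT_\rho^N$, with $m(\sigma)>\rho$ on $\{\rho<T\}$, such that
\begin{equation}\label{deter}
E_\rho[G_i(\nu,\sigma_{-i})]\le X^i_\rho+\eps,\qquad\nu\in\cT_\rho .
\end{equation}
The set $\cE_i$ contains $T$. If $\rho,\rho'\in\cE_i$, then
$\rho\wedge\rho'\in\cE_i$: use the profile of $\rho$ on $\{\rho\le\rho'\}$ and
that of $\rho'$ elsewhere. So the essential infimum $\theta_i$ of $\cE_i$ is
the limit of a nonincreasing sequence in $\cE_i$. Put
$$
\theta=\min_i\theta_i\in\cT_\eta,\qquad v_i=X^i_\theta\vee\oX^i_\theta .
$$
We first show that it is useless to stop before $\theta$.

\begin{lem}\label{early}
For every $\tau\in\cT_\theta^N$ and $i\in\cJ$,
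$$
\sup_{\nu\in\cT_\eta}J_i(\nu,\tau_{-i})=
\sup_{\nu\in\cT_\theta}J_i(\nu,\tau_{-i}).
$$
\end{lem}

\begin{proof}
Call the left side $V$. Given $\nu\in\cT_\eta$, let $\mu=\nu\wedge\theta$ and
$$
W=\esssup_{\nu'\in\cT_\mu}E_\mu[G_i(\nu',\tau_{-i})],\qquad
A=\{\nu<\theta,\ W\le X^i_\mu+\eps\}\in\cF_\mu .
$$
Let $\rho=\mu$ and $\sigma=\tau$ on $A$, and let $\rho$ and all $\sigma_k$ be
$T$ elsewhere. Then (\ref{deter}) holds and $\rho\in\cE_i$. Since
$\rho<\theta_i$ on $A$, we get $P(A)=0$.

Now $E_\mu[G_i(\nu,\tau_{-i})]$ is at most $W$, and it equals $X^i_\mu$ on
$\{\nu<\theta\}$. It follows that
$$
J_i(\nu,\tau_{-i})+\eps P(\nu<\theta)\le E[W]\le V .
$$
Thus $P(\nu_n<\theta)\to0$ for every maximizing sequence $(\nu_n)$, and
$J_i(\nu_n\vee\theta,\tau_{-i})\to V$ by uniform integrability.
\end{proof}

On $\{\theta<T\}$, call player $j$ {\it deterrable} if $\theta_j=\theta$, or if
$\uY^{jk}_\theta\le v_j$ for some $k\ne j$. This is an $\cF_\theta$-measurable
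property.

\begin{lem}\label{hold}
Let $A\in\cF_\theta$ be a subset of $\{\theta<T\}$ on which $j$ is deterrable,
and let $\delta>0$. There is $\sigma\in\cT_\theta^N$ with $m(\sigma)>\theta$ on
$A$ such that
$$
E[1_AG_j(\nu,\sigma_{-j})]\le E[1_A(v_j+\eps)]+\delta,\qquad\nu\in\cT_\theta .
$$
\end{lem}

\begin{proof}
By splitting $A$ into at most $N$ pieces and pasting, we may assume that either
$\uY^{jk}_\theta\le v_j$ on $A$ for a fixed $k$, or $\theta_j=\theta$ on $A$.
The first case follows from Lemma \ref{threat}, the payoff on
$A\cap\{\nu=\theta\}$ being $X^j_\theta\le v_j$.

In the second case take $\rho_n\downarrow\theta_j$ in $\cE_j$, with profiles
$\sigma^n$ as in (\ref{deter}). Then $m(\sigma^n)>\theta$ on $A$, and
$$
E[1_AG_j(\nu,\sigma^n_{-j})]\le E[1_A(X^j_{\nu\wedge\rho_n}+\eps)],
\qquad\nu\in\cT_\theta .
$$
For every sequence $(\nu_n)$ in $\cT_\theta$ we have
$\limsup_nX^j_{\nu_n\wedge\rho_n}\le v_j$ on $A$. By uniform integrability,
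$\sigma^n$ has the required property for large $n$.
\end{proof}

\begin{lem}\label{three}
Almost surely on $\{\theta<T\}$, one of the following holds:

(a) $\theta\in\Sigma$;

(b) some deterrable player $j$ satisfies $X^j_\theta=v_j$;

(c) some deterrable player $j$ satisfies $\oX^j_\theta=v_j$, and
$\uY^{ij}_\theta\ge v_i$ for all $i\ne j$.
\end{lem}

\begin{proof}
Suppose that (a) and (b) fail. Then every deterrable player $i$ has
$v_i=\oX^i_\theta>X^i_\theta$. Hence $i\to k$ in $\Gamma^s_\theta$ if and only
if $\uY^{ik}_\theta<v_i$. If $\Gamma^s_\theta$ has no arrow, choose $j$ with
$\theta_j=\theta$. Otherwise, by {\bf C$'$}, choose a vertex $j$ which emits an
arrow and receives none. In both cases $j$ is deterrable and receives no arrow,
which gives (c).
\end{proof}

\begin{proof}[Proof of Theorem \ref{approx}]
Split $\{\theta<T\}$, up to a null set, into a finite number $K$ of events of
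$\cF_\theta$, on each of which one case of Lemma \ref{three} holds with a fixed
set $I$ in (\ref{joint}) or a fixed player $j$. Let $\delta>0$. For each of
these events $A$ we find $\tau\in\cT_\theta^N$ such that, for all $i$,
\begin{equation}\label{regret}
r_i(\tau):=\sup_{\nu\in\cT_\theta}
E\big[1_A\big(G_i(\nu,\tau_{-i})-G_i(\tau)\big)\big]\le\eps P(A)+2\delta .
\end{equation}

In case (a), the members of $I$ choose $\theta$ and the others choose $T$. Then
$r_i(\tau)=0$ for all $i$.

In case (b), let $\tau=(\theta,\sigma_{-j})$ with $\sigma$ from Lemma
\ref{hold}. That lemma gives (\ref{regret}) for $j$, and {\bf H2} gives
$r_i(\tau)=0$ for $i\ne j$.

In case (c), take $\sigma$ from Lemma \ref{hold}, and $s_n$ from Lemma
\ref{section} with $X^j_{s_n}\to\oX^j_\theta$. Put $\tau^n_j=s_n$. For $k\ne j$
put $\tau^n_k=\sigma_k$ on $\{s_n<m(\sigma)\}$ and $\tau^n_k=T$ elsewhere. This
is a stopping time, because $\{s_n<m(\sigma)\}\in\cF_{\sigma_k}$. On $A$ we
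have $I(\tau^n)=\{j\}$ and $G_j(\tau^n)\to v_j$. Also
$P(A\cap\{\tau^n_{-j}\ne\sigma_{-j}\})\to0$. Uniform integrability therefore
gives $\limsup_nr_j(\tau^n)\le\eps P(A)+\delta$. For $i\ne j$, {\bf H2} yields
$$
r_i(\tau^n)\le\sup_{\nu\in\cT_\theta}
E\big[1_{A\cap\{\nu<s_n\}}(X^i_\nu-Y^{ij}_{s_n})^+\big].
$$
The right side tends to $0$ by uniform integrability, since on $A$
$$
\limsup_n\ \sup_{\theta\le t\le s_n}X^i_t\le v_i\le\uY^{ij}_\theta
\le\liminf_nY^{ij}_{s_n}.
$$
So $\tau^n$ satisfies (\ref{regret}) for large $n$.

Paste these $K$ profiles, letting all players choose $T$ on $\{\theta=T\}$. The
result is an $(\eps+2K\delta)$-NEP of the game started at $\theta$. By Lemma
\ref{early} it is also one of the game started at $\eta$. Since $\delta$ and
$\eps$ are arbitrary, the theorem follows.
\end{proof}

\section{Sharpness of the conditions}

\begin{rem}\label{example}
One discontinuity of $Y^1$ can destroy all equilibria of (\ref{two}). Take a
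trivial filtration, $T=1$, $X^1_t=t\sin(\pi/t)$ with $X^1_0=0$, and
$$
X^2=Y^2=-X^1,\qquad Y^1_t=X^1_t+1_{\{t=0\}} .
$$
Assumptions {\bf H1}--{\bf H4} hold. If the game ends at $t>0$, one player
receives at most $0$, and he could get a positive amount by stopping earlier.
If exactly one player stops at $0$, he gains by stopping slightly later. If
both stop at $0$, player 1 gains by waiting. So there is no NEP.
\end{rem}

More generally, each graph excluded by {\bf C} or {\bf C$'$} can prevent
existence, even if it appears at a single date.

\begin{prop}\label{sharp}
Let $\Gamma$ be a directed graph on $\cJ$ without loops.

(i) If $\Gamma$ has a cycle, there is a deterministic game on $[0,1]$ with the
priority rule which satisfies {\bf H1}--{\bf H4}, has $\Gamma_0=\Gamma$ and no
arrow in $\Gamma_t$ for $t>0$, and has no NEP when started at $0$.

(ii) If $\Gamma$ is blocked, there is a deterministic game on $[0,1]$ with the
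priority rule which satisfies {\bf H1}--{\bf H3}, has $\Gamma^s_0=\Gamma$ and
no arrow in $\Gamma^s_t$ for $t>0$, and has no $\eps$-NEP for $\eps<1$ when
started at $0$.
\end{prop}

\begin{proof}
The sets $D_i=\{2^{-(nN+i)}:n\ge0\}$, $i\in\cJ$, are disjoint and accumulate
only at $0$. Each of them meets $[2^{-N}t,t)$ for every $t\in(0,1]$.

(i) Let $V$ be the vertex set of a cycle, and $h(t)=2^{-N-1}t$. All payoffs at
time $1$ equal $h(1)$. For $t<1$ put
$$
X^i_t=\begin{cases}t,&i\in V,\ t\in D_i,\\0,&\text{otherwise,}\end{cases}
\qquad
Y^{ij}_t=\begin{cases}h(t),&i\to j\text{ in }\Gamma,\ t\notin D_i\cup\{0\},\\
2,&\text{otherwise.}\end{cases}
$$
Each $X^i$ is upper semicontinuous and $X^i<Y^{ij}$ on $[0,1)$, so
{\bf H1}--{\bf H4} hold. We have $\oX^i_t=0$ for $t<1$, and $\uY^{ij}_t>0$
unless $t=0$ and $i\to j$ in $\Gamma$, in which case $\uY^{ij}_0=0$. The graphs
are thus as stated.

Suppose that $\tau$ is an NEP, and let $t=m(\tau)$ and $j=\min I(\tau)$. If
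$t<1$, then $X^j_t>0$, since $j$ would get a positive amount by choosing the
time $1$. So $j\in V$ and $t\in D_j$, and the predecessor $i\in V$ of $j$ on
the cycle receives $h(t)$. If $t=1$, any $i\in V$ receives $h(t)$. In both
cases $i$ gains by stopping at a point of $D_i\cap[2^{-N}t,t)$, a
contradiction.

(ii) Let $V$ be the set of vertices which emit an arrow. All payoffs at time
$1$ equal $0$. For $t<1$ put
$$
X^i_t=\begin{cases}1,&i\in V,\ t\in D_i,\\-1,&\text{otherwise,}\end{cases}
\qquad
Y^{ij}_t=\begin{cases}0,&i\to j\text{ in }\Gamma,\ t\notin D_i,\\
2,&\text{otherwise.}\end{cases}
$$
Again $X^i<Y^{ij}$ on $[0,1)$. For $t<1$, $\oX^i_t$ equals $1$ if $i\in V$ and
$t=0$, and $-1$ otherwise. So the strict graphs are as stated.

Let $\tau$ be an $\eps$-NEP with $\eps<1$, and define $t$ and $j$ as before. If
$t<1$, then $X^j_t=1$, since $j$ can secure $0$. So $j\in V$ and $t\in D_j$. As
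$\Gamma$ is blocked, there is $i\in V$ with $i\to j$, and he receives $0$. If
$t=1$, any $i\in V$ receives $0$. In both cases $i$ gets $1$ by stopping at an
earlier point of $D_i$, a contradiction.
\end{proof}

For the game (\ref{two}), Theorem \ref{approx} has a converse which holds on
every filtered space and resists randomization. As in \cite{LS}, a randomized
stopping time is a jointly measurable family $(\tau(u))_{u\in[0,1]}$ of
stopping times. The two players draw $u$ independently and uniformly.

\begin{thm}\label{converse}
Consider the game (\ref{two}). Let $\{i,j\}=\{1,2\}$, and let $X^i\le Y^i$ be
optional processes of class [D]. The following are equivalent.

(i) For every $\theta\in\cT_0$, the inequality
$\oX^i_\theta\le X^i_\theta\vee\uY^i_\theta$ holds a.s.\ on
$\{\theta<T,\ X^1_\theta<Y^1_\theta\}$ if $i=1$, and a.s.\ on $\{\theta<T\}$ if
$i=2$.

(ii) For all optional $X^j\le Y^j$ of class [D], all $\eta\in\cT_0$ and all
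$\eps>0$, the game started at $\eta$ has an $\eps$-NEP.

(iii) Statement (ii) holds with randomized stopping times as strategies.
\end{thm}

\begin{proof}
A blocked graph on two vertices contains both arrows, and
$\Sigma=\{X^1\ge Y^1\}$. So (i) implies {\bf C$'$}, and hence (ii). Clearly
(ii) implies (iii).

Suppose that (i) fails on an event $A\in\cF_\theta$ of positive probability.
Let $\eta=\theta$ on $A$ and $\eta=T$ elsewhere. On $A$ put $a_i=\oX^i_\eta$,
$a_j=-\uY^i_\eta$, and
$$
X^j_\eta=a_j-1,\quad Y^j_\eta=a_j,\qquad
X^j_t=-Y^i_t,\quad Y^j_t=-X^i_t\quad(t>\eta).
$$
Let $X^j$ and $Y^j$ vanish before $\eta$ and outside $A$. These processes are
optional, of class [D] and ordered. On $A$ we have $\oX^j_\eta=a_j$, and the
four variables
\begin{equation}\label{four}
Y^1_\eta-X^1_\eta,\qquad a_1-X^1_\eta,\qquad a_2-X^2_\eta,\qquad a_1+a_2
\end{equation}
are positive. Let $d$ be their minimum and $c=E[1_Ad]>0$. For $k=1,2$, take
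$s^k_n$ from Lemma \ref{section} with $X^k_{s^k_n}\to a_k$ on $A$. For
$\tau\in\cT_\eta^2$ let
$$
D_n(\tau)=G_1(s^1_n,\tau_2)-G_1(\tau)+G_2(\tau_1,s^2_n)-G_2(\tau).
$$
Outside $A$ this is $0$. On $A$ it converges a.s.\ to the first, second, third
or fourth variable in (\ref{four}), according as
$$
\tau_1=\tau_2=\eta,\qquad\tau_1=\eta<\tau_2,\qquad\tau_2=\eta<\tau_1,
\qquad\text{or}\qquad m(\tau)>\eta .
$$
In the last case we use that $G_1(\tau)+G_2(\tau)=0$. Hence
$\lim_nE[D_n(\tau)]\ge c$. These expectations are bounded uniformly in $n$ and
$\tau$, so the inequality persists after integration over the randomization. At
an $\eps$-equilibrium the integrated quantity is at most $2\eps$ for every $n$.
So (iii) fails for $\eps<c/2$.
\end{proof}

\section{Application to game contingent claims}

A game contingent claim \cite{kifer} may be exercised by its buyer at a
stopping time $\sigma$ and cancelled by its seller at a stopping time $\tau$.
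The buyer then receives from the seller
$$
\Pi(\sigma,\tau)=L_\sigma1_{\{\sigma\le\tau,\ \sigma<T\}}
+U_\tau1_{\{\tau<\sigma\}}+\xi1_{\{\sigma=\tau=T\}},
$$
where $L\le U$ are optional, and $\xi$ is $\cF_T$-measurable with
$L_T\le\xi\le U_T$. The utility approach of K\"uhn \cite{kuhn}, in the form
without hedging used in \cite[Section 4]{HZ}, leads to the nonzero-sum game
with payoffs
$$
J_b(\sigma,\tau)=E[\varphi_b(\Pi(\sigma,\tau))],\qquad
J_s(\sigma,\tau)=E[\varphi_s(-\Pi(\sigma,\tau))].
$$
In \cite{HZ} the utilities of the payments have to be RCLL. We can now do
without this.

\begin{thm}
Let $\varphi_b$ and $\varphi_s$ be continuous and nondecreasing, and let
$\varphi_b(L)$, $\varphi_b(U)$, $\varphi_s(-L)$, $\varphi_s(-U)$ be of class
[D].

(i) If the paths of $L$ are upper semicontinuous and those of $U$ are lower
semicontinuous, the game has an NEP.

(ii) If $L$ is right upper semicontinuous, or if $U$ is right lower
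semicontinuous, the game has an $\eps$-NEP for every $\eps>0$.
\end{thm}

\begin{proof}
Replacing $L_T$ and $U_T$ by $\xi$ preserves the assumptions. The game is then
(\ref{two}), with the buyer as player 1 and
$$
X^1=\varphi_b(L),\quad Y^1=\varphi_b(U),\quad
X^2=\varphi_s(-U),\quad Y^2=\varphi_s(-L).
$$
Assumptions {\bf H1}--{\bf H3} hold. In case (i), $X^1$ and $X^2$ are upper
semicontinuous and $Y^1$ is lower semicontinuous, so Corollary \ref{cases} (i)
applies. In case (ii), one of $X^1$, $X^2$ is right upper semicontinuous, so
Theorem \ref{approx} applies.
\end{proof}

For example, let $S$ be a continuous adapted price, and let $K$, $B$, $\delta$
be positive constants. Take $L_t=1_{\{S_t\ge K\}}$,
$U_t=1+\delta1_{\{S_t<B\}}$ and $\xi=L_T$. This is a digital option whose
cancellation carries a surcharge below the barrier $B$. By (i), it has an NEP
for all continuous nondecreasing utilities, although in the Black--Scholes
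model neither $L$ nor $U$ is right continuous.

\begin{thebibliography}{99}

\bibitem{DM} C. Dellacherie and P.-A. Meyer, {\it Probabilities and Potential}
and {\it Probabilities and Potential B}, North-Holland, 1978 and 1982.

\bibitem{dynkin} E. B. Dynkin, Game variant of a problem on optimal stopping,
{\it Soviet Math. Dokl.} 10 (1969).

\bibitem{ElK} N. El Karoui, Les aspects probabilistes du contr\^ole
stochastique, in {\it \'Ecole d'\'et\'e de Saint-Flour IX}, Lecture Notes in
Math. 876, Springer, 1981.

\bibitem{GIOQ} M. Grigorova, P. Imkeller, Y. Ouknine and M.-C. Quenez, Doubly
reflected BSDEs and $\mathcal E^f$-Dynkin games: beyond the right-continuous
case, {\it Electron. J. Probab.} 23 (2018), no. 122.

\bibitem{GQY} M. Grigorova, M.-C. Quenez and P. Yuan, Non-linear non-zero-sum
Dynkin games with Bermudan strategies, arXiv:2311.01086.

\bibitem{HH} S. Hamad\`ene and M. Hassani, The multiplayer nonzero-sum Dynkin
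game in continuous time, {\it SIAM J. Control Optim.} 52 (2014);
arXiv:1110.5889.

\bibitem{HHM} S. Hamad\`ene, M. Hassani and M.-A. Morlais, $\eps$-Nash
equilibria of a multi-player nonzero-sum Dynkin game in discrete time,
arXiv:2201.03562.

\bibitem{HZ} S. Hamad\`ene and J. Zhang, The continuous time nonzero-sum Dynkin
game problem and application in game options, {\it SIAM J. Control Optim.} 48
(2010); arXiv:0810.5698.

\bibitem{KK} K. Kentia and C. K\"uhn, Nash equilibria for game contingent
claims with utility-based hedging, {\it SIAM J. Control Optim.} 56 (2018);
arXiv:1707.09351.

\bibitem{kifer} Y. Kifer, Game options, {\it Finance Stoch.} 4 (2000).

\bibitem{KR} T. Klimsiak and M. Rzymowski, Nonlinear BSDEs with two optional
Doob's class barriers satisfying weak Mokobodzki's condition and extended
Dynkin games, arXiv:2205.06222.

\bibitem{KQ} M. Kobylanski and M.-C. Quenez, Optimal stopping time problem in a
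general framework, {\it Electron. J. Probab.} 17 (2012), no. 72.

\bibitem{KQR} M. Kobylanski, M.-C. Quenez and M. Roger de Campagnolle, Dynkin
games in a general framework, {\it Stochastics} 86 (2014); arXiv:1202.1930.

\bibitem{kuhn} C. K\"uhn, Game contingent claims in complete and incomplete
markets, {\it J. Math. Econom.} 40 (2004).

\bibitem{LS} R. Laraki and E. Solan, Equilibrium in two-player non-zero-sum
Dynkin games in continuous time, {\it Stochastics} 85 (2013); arXiv:1009.5627.

\bibitem{LSV} R. Laraki, E. Solan and N. Vieille, Continuous-time games of
timing, {\it J. Econom. Theory} 120 (2005).

\bibitem{LM} J.-P. Lepeltier and M. A. Maingueneau, Le jeu de Dynkin en
th\'eorie g\'en\'erale sans l'hypoth\`ese de Mokobodski, {\it Stochastics} 13
(1984).

\end{thebibliography}

\end{document}
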